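\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\rwc}{\rho_{\rm wc}}
\newcommand{\rsc}{\rho_{\rm sc}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Convergence Certificates and Optimal Stepsizes in Distributed Gradient Tracking With Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best convergence guarantee for Distributed Gradient Tracking on quadratic costs that can be given from the essential spectral radius $\sigma$ of the consensus matrix and the dispersion $\eta$ of the local curvatures. Wang et al.\ recently obtained a sufficient certificate in these two quantities for scalar costs. We allow any dimension and noncommuting Hessians, and show that, for every stepsize, the worst-case convergence factor equals the largest root modulus in an explicit family of polynomials of degree at most five. For $\eta\le\sigma/2$, the unique optimal stepsize solves two algebraic equations, and it is optimal already for scalar costs. For all $\sigma$ and $\eta$, the optimal factor is $1-\Theta((1-\sigma)/(1+\sigma\eta))$, and a closed-form rule attains this order. The improvement over the earlier certificate is unbounded as $\sigma\to1$ or $\eta\to\infty$.
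\end{abstract}

\section{Introduction}
Distributed gradient tracking (DGT) lets a network of agents minimize a sum of local costs exactly with a constant stepsize~\cite{next,quli,pu}. Its speed depends on the stepsize through the joint effect of the network and the local Hessians, neither of which is known to a single agent. Wang et al.~\cite{wang} proposed to tune it from two quantities that can be estimated online: the essential spectral radius $\sigma$, and the largest relative deviation $\eta$ of a local curvature from the average. Their main result \cite[Lemma~3, Theorem~1]{wang} is a perturbation bound for scalar quadratics which, for every $(\sigma,\eta)$, certifies a convergence factor below one at some stepsize. They prove tightness for $\sigma=0$ and for $\eta=0$. They leave general Hessians open and point out that these may require a more conservative stepsize.

Other analyses give upper bounds in terms of the spectral gap and the negative eigenvalues of the consensus matrix~\cite{kol}, or of Hessian similarity~\cite{dane,sonata}. Numerical bounds can be computed by semidefinite programming~\cite{svl,colla}. The closest exact result is by Tian, Chai, and Xu~\cite{tian}, who find the optimal worst-case rates of DIGing and AugDGM, two other variants of DGT, on smooth strongly convex costs. Their class puts no separate constraint on the average curvature, and their lower bounds come from identical local Hessians. Here the average is prescribed, so heterogeneous instances, whose modes do not decouple, have to be analyzed.

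\subsubsection*{Contribution}
We replace the certificate of~\cite{wang} by the exact worst-case factor, for every stepsize and over all dimensions (Theorem~\ref{thm:main}). We solve the resulting design problem for $\eta\le\sigma/2$ (Theorem~\ref{thm:closed}) and give an order-optimal rule for all parameters (Theorem~\ref{thm:rule}). The key observation is that eliminating the consensus mode leaves the compression of a normal matrix with explicit eigenvalues. A matching construction then realizes the extremal configurations with positive weights. The idea of separating two spectra by a circle is due to Wielandt~\cite{wie}; see also~\cite{lps}. The dilation we use is classical (cf.~\cite{halmos}), and our choice of disks is in the spirit of the off-axis circle criterion~\cite{cho}.

\textit{Organization:} Section~II states the problem. Section~III treats moderate dispersion, Section~IV the general case, and Section~V adaptive stepsizes. Section~VI concludes. The longer computations are in the appendices.

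\section{Setup and Problem Formulation}
\subsection{Quadratic Costs and Distributed Gradient Tracking}
\begin{assumption}\label{as:W}
The $N$ agents communicate over a connected undirected graph. The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with positive entries exactly on the edges and the diagonal.
\end{assumption}
\begin{assumption}\label{as:f}
Agent $i$ holds $f_i(x)=\frac12x^\top H_ix-c_i^\top x$, where $x\in\mathbb R^n$ and $H_i\succ0$.
\end{assumption}
Let $J=\mathbf 1\mathbf 1^\top/N$. The essential spectral radius of $W$ is $\rho(W-J)$. A bar denotes the average over agents, and $x^\star$ minimizes $\sum_if_i$. As in~\cite{wang}, DGT is the recursion
\begin{equation}\label{eq:dgt}
x_{i,k+1}=\sum_jw_{ij}(x_{j,k}-\alpha y_{j,k}),\qquad
y_{i,k+1}=\sum_jw_{ij}y_{j,k}+H_i(x_{i,k+1}-x_{i,k}).
\end{equation}
We initialize $y_{i,0}=\nabla f_i(x_{i,0})$. The stepsize $\alpha$ is a positive scalar or a positive definite matrix.

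Set $D_i=\alpha^{1/2}H_i\alpha^{1/2}$ and $D=\diag(D_1,\dots,D_N)$, and write $W$ also for $W\otimes I_n$. The stacked errors $\tilde x_i=\alpha^{-1/2}(x_i-x^\star)$ and $\tilde y_i=\alpha^{1/2}y_i$ evolve under the matrix
\begin{equation}\label{eq:full}
\begin{bmatrix}W&-W\\D(W-I)&W-DW\end{bmatrix}.
\end{equation}
This matrix conserves $\sum_i(\tilde y_i-D_i\tilde x_i)$, which is initially zero. Let $A$ be its restriction to the subspace where this sum vanishes. The convergence factor of DGT is $\rho(A)$. For $n=1$ it is the factor studied in~\cite{wang}.

\subsection{Problem Statement: The Best Possible Certificate}
Fix $\sigma\in(0,1)$, numbers $0\le a<b$, and a nonempty compact set $\mathcal B\subset(a,b)$. Let $\rwc$ be the supremum of $\rho(A)$ over all $N$, all $n$, and all instances satisfying Assumptions~\ref{as:W} and~\ref{as:f} with
\begin{equation}\label{eq:class}
\rho(W-J)\le\sigma,\qquad aI\preceq D_i\preceq bI,\qquad \operatorname{spec}\bar D\subset\mathcal B.
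\end{equation}
For scalar $\alpha$, this describes separate spectral bounds on the local Hessians and on their average. Our main case is the normalized stepsize $\alpha=\beta\bar H^{-1}$ under the dispersion bound $\max_i\|\bar H^{-1/2}H_i\bar H^{-1/2}-I\|\le\eta$, where $\eta>0$. It corresponds to
\begin{equation}\label{eq:eta}
a=\beta\max\{0,1-\eta\},\qquad b=\beta(1+\eta),\qquad\mathcal B=\{\beta\}.
\end{equation}
In this case we write $\rwc(\beta,\sigma,\eta)$. Restricting the supremum to $n=1$, the setting of~\cite{wang}, defines $\rsc(\beta,\sigma,\eta)\le\rwc(\beta,\sigma,\eta)$.

\begin{problem}
Compute $\rwc$, and minimize $\rwc(\beta,\sigma,\eta)$ over $\beta>0$.
\end{problem}

Let $V=N^{-1/2}\mathbf 1\otimes I_n$. Complete it to an orthogonal matrix $[V\ U]$ such that $\Lambda=U^\top WU$ is diagonal.

\begin{lemma}\label{lem:char}
A number $z\ne1$ is an eigenvalue of $A$ if and only if $T(z):=(zI-W)^2+(z-1)WD$ is singular. If $1-z\notin\mathcal B$, then
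\begin{equation}\label{eq:char}
\det(zI-A)=\det\bigl((z-1)I+\bar D\bigr)\det\bigl((zI-\Lambda)^2+(z-1)\Lambda S(z)\bigr),
\end{equation}
where $S(z):=U^\top DU-U^\top DV\bigl((z-1)I+\bar D\bigr)^{-1}V^\top DU$.
\end{lemma}
\begin{IEEEproof}
In the characteristic matrix of \eqref{eq:full}, subtract $D$ times the first block row from the second. The rows become $[zI-W,\ W]$ and $[(1-z)D,\ zI-W]$. The top blocks commute, so the determinant is $\det T(z)^\top$. The $n$ conserved quantities give $\det T(z)=(z-1)^n\det(zI-A)$. In the basis $[V\ U]$, the first block row of $T(z)$ is $(z-1)[(z-1)I+\bar D,\ V^\top DU]$. Cancel the factor $z-1$ and take the Schur complement.
\end{IEEEproof}

In particular, a common eigenvector of $W$ and $D$ with eigenvalues $\lambda\neq1$ and $d$ contributes to the spectrum of $A$ the roots of
\[
P_\lambda(z;d):=(z-\lambda)^2+d\lambda(z-1).
\]

\section{Optimal Constant Stepsize Under Moderate Dispersion}
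We begin with a regime in which two small scalar instances determine the optimum.

\begin{theorem}[Optimal stepsize]\label{thm:closed}
Let $0<\eta\le\sigma/2$. The equations
\begin{align}
\sigma\beta(1+\eta)(1-r)&=(r-\sigma)^2,\label{eq:one}\\
(r-1+\beta)\bigl[(r+\sigma)^2+\sigma\beta(1-r)\bigr]&=\sigma\beta^2\eta^2(1-r)\label{eq:two}
\end{align}
have exactly one solution $(\beta^\star,r^\star)\in(0,\infty)\times(\sigma,1)$. Both $\rwc(\cdot,\sigma,\eta)$ and $\rsc(\cdot,\sigma,\eta)$ have the unique minimizer $\beta^\star$ and the minimum $r^\star$. Moreover,
\begin{equation}\label{eq:gap}
1-r^\star=\frac{1-\sigma}{1+\sqrt{\sigma(1+\varepsilon)}}\quad\text{for some }\varepsilon\in[\eta,1.04\eta].
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\Gamma(\beta,r)$ be the left side of \eqref{eq:two} minus the right side. It is quadratic in $\beta$, with leading coefficient $\sigma(1-r)(1-\eta^2)>0$ and $\Gamma(0,r)<0$. Along the curve \eqref{eq:one}, $\Gamma$ is negative as $r\downarrow\sigma$ and tends to $+\infty$ as $r\uparrow1$. Hence a solution exists. Fix any solution $(\beta^\star,r^\star)$.

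Let $\beta>\beta^\star$. Take four agents with curvatures $1+\eta,1+\eta,1-\eta,1-\eta$ and $W=\sigma I+(1-\sigma)J$. The vector $(1,-1,0,0)$ contributes the roots of $P_\sigma(\cdot;\beta(1+\eta))$. This monic polynomial is negative at $r^\star$, so $\rho(A)>r^\star$.

Let $\beta<\beta^\star$. Take two agents with curvatures $1\pm\eta$ and $w_{12}=(1+\sigma)/2$, so that $\Lambda=-\sigma$. By \eqref{eq:char}, $\det(zI-A)=\Gamma(\beta,z)$. This is negative at $r^\star$, so again $\rho(A)>r^\star$.

Appendix~\ref{app:closed} proves \eqref{eq:gap} and, using Lemma~\ref{lem:cert} below, that $\rwc(\beta^\star,\sigma,\eta)\le r^\star$. The four-agent instance attains $r^\star$. Thus every solution is the unique optimum, and so there is only one solution.
\end{IEEEproof}

As $\eta\to0$, we recover the homogeneous optimum $(1-\sqrt\sigma,\sqrt\sigma)$ of \cite[Lemma~2]{wang}. The theorem also shows that noncommuting Hessians cause no loss in this regime.

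\section{Exact Convergence Factor in the General Case}
\subsection{Lossless Convergence Certification}
We attach to each $z\ne0$ two compact subsets of the Riemann sphere, one for the network and one for the costs. With $\delta_\beta:=\sqrt{(\beta-a)(b-\beta)}$, let
\begin{align*}
\mathcal K(z)&:=\{\kappa_\lambda(z):|\lambda|\le\sigma\},&\kappa_\lambda(z)&:=\frac{(z-\lambda)^2}{\lambda(1-z)},\\
\mathcal D(z)&:=\{a,b\}\cup\{E_\beta(z):\beta\in\mathcal B\},&E_\beta(z)&:=a+b-\beta-\frac{\delta_\beta^2}{z-1+\beta}.
\end{align*}
Here $\lambda$ is real. Neither fraction takes the form $0/0$, so both maps are jointly continuous into the sphere. Note that $\kappa_0=\infty$, and that $P_\lambda(z;d)=\lambda(1-z)(\kappa_\lambda(z)-d)$ whenever $\kappa_\lambda(z)$ is finite.

\begin{lemma}[Normal dilation]\label{lem:dil}
If $1-z\notin\mathcal B$, then $S(z)$ is a compression of a normal matrix with spectrum in $\mathcal D(z)$.
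\end{lemma}
\begin{IEEEproof}
Let $\Pi=(D-aI)/(b-a)$ and
\[
\widehat D=aI+(b-a)\begin{bmatrix}\Pi&(\Pi-\Pi^2)^{1/2}\\(\Pi-\Pi^2)^{1/2}&I-\Pi\end{bmatrix}.
\]
The block matrix is an orthogonal projection, so $\widehat D^2=(a+b)\widehat D-abI$. The leading block of $\widehat D$ is $D$.

Choose an orthonormal basis $v_1,\dots,v_n$ of the range of $V$ that diagonalizes $\bar D$, with eigenvalues $\beta_j$. Pad these vectors with zeros and put $u_j=(\widehat D-\beta_jI)v_j/\delta_{\beta_j}$. By the quadratic identity, the $2n$ vectors $v_j,u_j$ are orthonormal, and $\widehat D$ acts on each pair $(v_j,u_j)$ by
\begin{equation}\label{eq:block}
\begin{bmatrix}\beta&\delta_\beta\\\delta_\beta&a+b-\beta\end{bmatrix}\quad\text{with }\beta=\beta_j.
\end{equation}
On their orthogonal complement, $\widehat D$ is symmetric with spectrum in $\{a,b\}$.

Form $\widehat S(z)$ from $\widehat D$ as $S(z)$ was formed from $D$, by eliminating $v_1,\dots,v_n$. Then $\widehat S(z)u_j=E_{\beta_j}(z)u_j$, and $\widehat S(z)=\widehat D$ on the complement above. So $\widehat S(z)$ is normal with spectrum in $\mathcal D(z)$. Its compression to the range of $U$ is $S(z)$.
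\end{IEEEproof}

\begin{lemma}[Convergence certificate]\label{lem:cert}
\emph{(i)} Let $z\ne0$. If a closed disk of $\mathbb C$ contains $\mathcal D(z)$ and no $\kappa_\lambda(z)$ with $\lambda\in\operatorname{spec}\Lambda$, then $z$ is not an eigenvalue of $A$.

\emph{(ii)} Let $r>\max_{\beta\in\mathcal B}|1-\beta|$. Suppose that, for each $z$ with $|z|=r$, some closed disk contains $\mathcal D(z)$ and no $\kappa_\lambda(z)$ with $|\lambda|<\sigma$. Then $\rwc\le r$.
\end{lemma}
\begin{IEEEproof}
(i) Since $\infty\notin\mathcal D(z)$, we have $1-z\notin\mathcal B$. If the disk has center $c$ and radius $R$, Lemma~\ref{lem:dil} gives $\|S(z)-cI\|\le R$. Suppose that $((zI-\Lambda)^2+(z-1)\Lambda S(z))v=0$ with $v\ne0$. Where $\kappa_{\lambda_j}(z)=\infty$, this forces $v_j=0$. Elsewhere it gives $(S(z)v)_j=\kappa_{\lambda_j}(z)v_j$. Hence $\|(S(z)-cI)v\|>R\|v\|$, a contradiction. Now apply \eqref{eq:char}.

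(ii) Replace $W$ by $J+s(W-J)$, with $s\in[0,1]$. At $s=0$, \eqref{eq:char} gives $\rho(A)<r$. By (i), $\rho(A)\neq r$ for all $s<1$. Continuity gives $\rho(A)\le r$ at $s=1$.
\end{IEEEproof}

Our main result shows that the disk test loses nothing, and evaluates it.

\begin{theorem}[Exact worst-case factor]\label{thm:main}
Let $\mathcal Z$ consist of the points $1-\beta$, $\beta\in\mathcal B$, and of all other $z\neq0$ such that
\begin{equation}\label{eq:family}
\tau P_\lambda(z;d)P_{\lambda'}(z;d')+(1-\tau)P_\lambda(z;d')P_{\lambda'}(z;d)=0
\end{equation}
for some $\lambda,\lambda'\in[-\sigma,\sigma]$, $\tau\in[0,1]$, and $d,d'\in\mathcal D(z)$.

\emph{(i)} For every class \eqref{eq:class}, $\rwc=\max_{z\in\mathcal Z}|z|$.

\emph{(ii)} If $\sigma(1+2\max\{1,\eta\})<1$, then $\rsc(\beta,\sigma,\eta)=\rwc(\beta,\sigma,\eta)$ for all $\beta>0$. If weights of either sign are admitted in the definition of $\rsc$, equality holds for all $(\beta,\sigma,\eta)$.
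\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} View the Riemann sphere as the unit sphere of $\mathbb R^3$. Let $\Omega$ be the set of $z\ne0$ for which the convex hulls of $\mathcal K(z)$ and $\mathcal D(z)$ in $\mathbb R^3$ meet. If $z\notin\Omega$, a plane strictly separates the two sets. The cap containing $\mathcal D(z)$ omits $\kappa_0=\infty$, so it is a disk of $\mathbb C$. By Lemma~\ref{lem:cert}(i), $\Omega$ contains all nonzero eigenvalues of all instances.

By continuity, $\Omega$ is closed in $\mathbb C\setminus\{0\}$. It is bounded, because $\mathcal K(z)$ shrinks to $\infty$ and $\mathcal D(z)$ stays bounded as $z\to\infty$. It contains the root of $P_\sigma(\cdot;b)$ in $(\sigma,1)$. So it has a point $z$ of largest modulus, and it suffices to show that $z\in\mathcal Z$. We may assume $1-z\notin\mathcal B$.

At the points $(1+1/m)z$ the two sets are separated by planes. A subsequence of these planes converges to a plane that weakly separates $\mathcal K(z)$ from $\mathcal D(z)$. A common point of the hulls lies in this plane. It is therefore a convex combination of finitely many points of $\mathcal K(z)$ in the plane, and likewise for $\mathcal D(z)$. All these points lie on one circle.

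If the two finite sets share a point $\kappa_\lambda=d$, then \eqref{eq:family} holds with $\tau=1$. Otherwise, since they cannot lie on disjoint arcs, some four points $\kappa_\lambda,d,\kappa_{\lambda'},d'$ occur in this cyclic order. The map $\zeta\mapsto(\zeta-d)/(\zeta-d')$ sends the circle to a line through $0$, and sends $\kappa_\lambda$ and $\kappa_{\lambda'}$ to opposite rays. The image of $\kappa_\lambda$ is $P_\lambda(z;d)/P_\lambda(z;d')$, also when $\kappa_\lambda=\infty$. This gives \eqref{eq:family} for some $\tau\in(0,1)$.

\emph{A small model.} The point $1-\beta$ is an eigenvalue when all $D_i=\beta$. Let $z$ be any other point of $\mathcal Z$. Then $z\ne1$, because $P_\lambda(1;d)>0$.

To each of $d$ and $d'$ associate a block: the $1\times1$ block $a$ or $b$, or the block \eqref{eq:block} if the value is $E_\beta(z)$. Take the direct sum of the two blocks. List first the $m\le2$ leading coordinates of the $2\times2$ blocks. Rotate the remaining two coordinates by a rotation $R$ whose squared cosine is $\tau$. The result is a real symmetric matrix $M$ of size $m+2$ with spectrum in $\{a,b\}$. Its leading $m\times m$ block $M_0$ is diagonal with entries in $\mathcal B$.

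Put $\Lambda_0=\diag(I_m,\lambda,\lambda')$ and $T_0=(zI-\Lambda_0)^2+(z-1)\Lambda_0M$. Eliminating the first $m$ coordinates, as in Lemma~\ref{lem:char}, leaves
\[
\diag\bigl((z-\lambda)^2,(z-\lambda')^2\bigr)+(z-1)\diag(\lambda,\lambda')\,R^\top\diag(d,d')R.
\]
Its determinant is the left side of \eqref{eq:family}. Hence $T_0v=0$ for some $v\ne0$.

\emph{Realization on a network.} Let $\mathcal P$ be the set of the $2L$ signed standard basis vectors of $\mathbb R^L$. On $\mathcal P$ define $W_\lambda=|\lambda|\Sigma_\lambda+(1-|\lambda|)J$, where $\Sigma_\lambda$ is the identity for $\lambda\ge0$ and the permutation $p\mapsto-p$ for $\lambda<0$. The agents are the pairs $i=(p,p')\in\mathcal P^2$, and $W=W_\lambda\otimes W_{\lambda'}$. This matrix is positive, symmetric, and doubly stochastic, with essential spectral radius at most $\sigma$. In dimension $n=m+2L$, set
\[
Q_i=\diag(I_m,p,p')\in\mathbb R^{n\times(m+2)},\qquad
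D_i=Q_iMQ_i^\top+\diag\bigl(0_m,\gamma_1(I-pp^\top),\gamma_2(I-p'p'^\top)\bigr).
\]
The average $\bar D$ is block diagonal, with blocks $M_0$ and $(M_{m+l,m+l}/L+\gamma_l(1-1/L))I$ for $l=1,2$. Fix $\beta_0\in\mathcal B$ and choose $\gamma_1,\gamma_2$ so that the last two blocks equal $\beta_0I$. For large $L$, both $\gamma_l$ lie in $(a,b)$, so \eqref{eq:class} holds.

By construction, $D_iQ_i=Q_iM$ and $\sum_jw_{ij}Q_j=Q_i\Lambda_0$. Thus $T(z)$ annihilates the vector with blocks $Q_iv$, and $z$ is an eigenvalue of $A$. If $a=0$, replace $D_i$ by $(1-s)D_i+s\bar D\succ0$ and let $s\downarrow0$. This proves (i).

\emph{Scalar costs.} Let $\eta_1=\max\{1,\eta\}$, and first suppose that it is rational. Split the agents into two groups of even size. A fraction $1/(1+\eta_1)$ has $D_i=b$ and the rest has $D_i=a$, so that $\bar D=\beta$.

Let $\psi_E\in\mathbb R^N$ have entries $(D_i-\beta)/\delta_\beta$. Let $\psi_a$ and $\psi_b$ be supported on the respective groups, take opposite constant values on the two halves of the group, and have squared norm $N$. Then $\mathbf 1,\psi_E,\psi_a,\psi_b$ are orthogonal and have equal norms.

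We may assume that $d,d'$ carry different labels among $a,b,E$. Indeed, equal labels reduce \eqref{eq:family} to, say, $P_\lambda(z;d)=0$, and then $\tau=1$ works for any $d'$. Put
\[
\Psi=[\psi_d\ \psi_{d'}]R,\qquad W=J+\Psi\diag(\lambda,\lambda')\Psi^\top/N.
\]
Consider the span of the columns of $\Psi$, with $\mathbf 1$ added if one label is $E$. On this span $W$ and $D$ act as $\Lambda_0$ and $M$, so $z$ is an eigenvalue. Each row of $\Psi$ has squared norm at most $1+2\eta_1$. Hence $Nw_{ij}\ge1-\sigma(1+2\eta_1)$, which is positive under the stated condition.

The case $a=0$ is handled as before. If $\eta_1$ is irrational, approximate it from below by rationals and use the continuity in $M$ of the roots of the monic polynomial $\det T_0$.
\end{IEEEproof}

\begin{remark}[Polynomial form]
In the case \eqref{eq:eta}, clear the denominator in \eqref{eq:family}. Then $\rwc(\beta,\sigma,\eta)$ is the largest modulus of a root of $\tau F_\lambda G_{\lambda'}+(1-\tau)G_\lambda F_{\lambda'}$, where $(\lambda,\lambda',\tau)\in[-\sigma,\sigma]^2\times[0,1]$ and $F,G$ are two different members of the list
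\[
P_\lambda(z;a),\qquad P_\lambda(z;b),\qquad(z-1+\beta)P_\lambda(z;a+b-\beta)-\lambda\delta_\beta^2(z-1).
\]
The resulting polynomials have degree four or five and involve neither $N$ nor $n$.
\end{remark}

\subsection{Stepsize Selection}
Outside the regime of Theorem~\ref{thm:closed}, one can search over $\beta$ using Theorem~\ref{thm:main}. The following rule needs no search and loses only a constant factor.

\begin{theorem}[Order-optimal rule]\label{thm:rule}
Let $\sigma\in(0,1)$, $\eta>0$, and $\omega=(1-\sigma)/(1+\sigma\eta)$. Then $\rwc(\omega/5,\sigma,\eta)\le1-\omega/10$. Conversely, $\rsc(\beta,\sigma,\eta)\ge1-2\omega$ for every $\beta>0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rule}.
\end{IEEEproof}

\begin{remark}[Comparison with the perturbation certificate]
A radius $r$ certified by \cite[Lemma~3]{wang} satisfies $\max\{|1-\beta|,R_T\}<r<1$ and
\[
\beta\Bigl(\eta+\frac{\beta\eta^2}{r-|1-\beta|}\Bigr)\frac{\sigma(1+r)}{(r-R_T)^2}<1,
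\]
for a quantity $R_T\ge\sigma$ defined there. Since $\beta>1-r$ and $\beta^2\ge4(1-r)(r-|1-\beta|)$, every such radius, at any stepsize, obeys
\begin{equation}\label{eq:old}
1-r<\frac{(1-\sigma)^2}{\sigma(1+\sigma)\eta(1+4\eta)}.
\end{equation}
Theorem~\ref{thm:rule} thus gains a factor of order $1/(1-\sigma)$ on slowly mixing networks and of order $\eta$ under strong heterogeneity. For example, let $\sigma=0.99$ and $\eta=0.4$. Then \eqref{eq:old} gives $1-r<4.9\cdot10^{-5}$, whereas \eqref{eq:gap} gives $1-r^\star>4.5\cdot10^{-3}$.
\end{remark}

\section{Adaptive Uncoordinated Stepsizes}
In \cite[Section~V]{wang}, each agent estimates the average curvature, $\sigma$, and $\eta$ while running DGT, and evaluates a stepsize rule at its estimates. Our rates carry over to such schemes by a standard argument.

\begin{proposition}
Suppose that agent $j$ uses $\alpha_{j,k}$ in place of $\alpha$ in \eqref{eq:dgt}, and that $\alpha_{j,k}\to\alpha$ for all $j$. Then $\limsup_k\|x_{i,k}-x^\star\|^{1/k}\le\rho(A)$ for all $i$.
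\end{proposition}
\begin{IEEEproof}
The identity $\sum_iy_{i,k}=\sum_iH_i(x_{i,k}-x^\star)$ holds for any stepsizes. So the errors, scaled by the limit $\alpha$, evolve in the domain of $A$ under linear maps $A_k\to A$. Given $r>\rho(A)$, choose an operator norm with $\|A\|<r$. Then $\|A_k\|<r$ for all large $k$.
\end{IEEEproof}

The rule of Theorem~\ref{thm:rule} is continuous. Any almost surely consistent estimators of $\bar H$, $\sigma$, and $\eta$ therefore yield an asymptotic factor of at most $1-\omega/10$ almost surely.

\section{Conclusion}
We have found the exact worst-case convergence factor of DGT on quadratic costs as a function of the stepsize, $\sigma$, and $\eta$. If one restricts to scalar costs and nonnegative weights, our results determine the optimal factor exactly when $\eta\le\sigma/2$ or $\sigma(1+2\max\{1,\eta\})<1$. For the remaining parameters in that subclass, they determine its distance from one only within a factor of $20$, and the exact value is open. Global guarantees for nonquadratic costs are also left open.

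\appendices
\section{A Family of Separating Disks}\label{app:disk}
Throughout the appendices, $\mathcal B=\{\beta\}$, $E=E_\beta$, and $z=re^{\mathrm i\theta}$ with $\sigma<r<1$. We write
\[
u=\operatorname{Re}z,\quad\xi=r-u,\quad t=|1-z|,\quad t_0=1-r,\quad p=1-b,\quad q=1-\beta.
\]
For real $c$ we have $|z-c|^2=(r-c)^2+2c\xi$. In particular, $t^2=t_0^2+2\xi$.

For nonreal $z$, real $\mu$, and $\gamma>0$, define a real-linear functional and a closed disk by
\[
\phi(\zeta)=\operatorname{Re}\zeta+\mu\frac{\operatorname{Im}\zeta}{\operatorname{Im}z},\qquad
\Delta(\gamma,\mu)=\{\zeta:\gamma|\zeta-b|^2\le b-\phi(\zeta)\}.
\]
The disk contains $b$, and it contains $a$ if $\gamma(b-a)\le1$. Since $E=b-(\beta-a)(z-p)/(z-q)$, it contains $E$ if and only if
\begin{equation}\label{eq:Ein}
\gamma(\beta-a)|z-p|^2\le|z-q|^2+(b-\beta)(u-q-\mu).
\end{equation}
Also, for $\lambda\neq0$ we have $\lambda\kappa_\lambda=(1-z)-2(1-\lambda)+(1-\lambda)^2/(1-z)$, so
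\begin{equation}\label{eq:phik}
\lambda\phi(\kappa_\lambda)=1-u-\mu-2(1-\lambda)+(1-\lambda)^2(1-u+\mu)/t^2.
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $z$ be nonreal, $b\le1$, and $\sigma^2+\sigma b<r^2$. Put $Y_\lambda=b+r^2/\lambda-\lambda$. If $|\kappa_\lambda-b|^2>(b-a)Y_\lambda$ for all $\lambda\in(0,\sigma]$, then some closed disk contains $\mathcal D(z)$ and misses $\mathcal K(z)$.
\end{lemma}
\begin{IEEEproof}
Take $\gamma=1/(b-a)$ and $\mu=r^2-u$, so that $u-q-\mu=\beta-t^2$. The identity
\[
(b-a)|z-q|^2=(b-\beta)|z-1+a|^2+(\beta-a)|z-p|^2-(b-a)\delta_\beta^2
\]
turns \eqref{eq:Ein} into $|z-1+a|^2\ge(b-a)(t^2-a)$. This is trivial for $t^2\le a$. Otherwise it follows from $|z-1+a|^2=(1-a)(t^2-a)+ar^2$ and $b\le1$.

By \eqref{eq:phik}, $\phi(\kappa_\lambda)=\lambda-r^2/\lambda$. For $\lambda<0$ this is at least $r^2/\sigma-\sigma>b$, so $\kappa_\lambda$ is outside the disk. For $\lambda>0$, it is outside by hypothesis.
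\end{IEEEproof}

\section{Completion of the Proof of Theorem~\ref{thm:closed}}\label{app:closed}
Let $(\beta,r)$ solve \eqref{eq:one}--\eqref{eq:two}. Set $w=\beta\eta$, so that $a=\beta-w$ and $b=\beta+w$. Also set
\[
g=\beta-t_0=r-q,\qquad\varepsilon=(g+w)/t_0,\qquad\chi=(r-\sigma)/t_0.
\]

\subsubsection*{Parameter bounds}
Equation \eqref{eq:two} reads $g[(r+\sigma)^2+\sigma\beta t_0]=\sigma w^2t_0$. Hence $g>0$ and $\varepsilon\ge\eta$. Equation \eqref{eq:one} reads $\chi^2=\sigma(1+\varepsilon)$. Together with $1-\sigma=t_0(1+\chi)$, this gives the formula in \eqref{eq:gap} and $r>\sqrt\sigma$. In particular, $\eta\le r^2/2$.

From \eqref{eq:two}, $g\le\beta\eta^2\le\beta/4$. So $\beta\le4t_0/3$ and $w\le2r^2t_0/3$. Using $(r+\sigma)^2\ge4r\sigma$ and $rt_0^2\le4/27$, we get $g/w\le wt_0/(4r)\le rt_0^2/6<1/40$. Hence $g\le\beta/80$, $\beta\le80t_0/79$, and $\varepsilon\le82\eta/79$. Therefore
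\begin{equation}\label{eq:bounds}
\varepsilon\le1.04\eta\le0.52\sigma\le0.52r^2,\qquad w\le r-p=\varepsilon t_0\le0.13r,\qquad\chi\ge7\varepsilon/3.
\end{equation}
The last bound follows from $\chi^2\ge\varepsilon(1+\varepsilon)/0.52$ and $\varepsilon\le0.52$. This proves \eqref{eq:gap} and shows that $0<p<q<r$, so $b<1$. Moreover, $\chi\le\sqrt\sigma+0.26\sigma<r+\sigma$, so $\sigma b=\chi(r-\sigma)<r^2-\sigma^2$.

It remains to verify the disk hypothesis of Lemma~\ref{lem:cert}(ii) on the circle $|z|=r$.

\subsubsection*{The real points}
At $z=r$, equations \eqref{eq:one} and \eqref{eq:two} say that $\kappa_\sigma=b$ and $\kappa_{-\sigma}=E=\beta-w^2/g<0$. On each side of $\lambda=0$, $|\kappa_\lambda(r)|$ strictly decreases in $|\lambda|$. So the disk with diameter $[E,b]$ works. In particular, $P_\lambda(r;b)\ge0$ for $|\lambda|\le\sigma$.

At $z=-r$, we have $E=\beta+w^2/(r+q)\in[a,b]$. Also $\kappa_\lambda<0$ for $\lambda<0$, and $\kappa_\lambda\ge1+r$ for $0<\lambda\le r^2$. So the disk with diameter $[a,b]$ works.

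\subsubsection*{The arc $0<2\xi\le\varepsilon t_0^2$}
By \eqref{eq:bounds}, on this arc
\begin{equation}\label{eq:arc}
t^2\le(1+\varepsilon)t_0^2,\qquad\sin^2\theta\le2\xi/r\le0.078,\qquad|z-p|^2\le0.1r^2.
\end{equation}
Put $K=1.8p/w$, $\mu=(K+1)\xi$, and $\gamma_0=g/(g+w)<1/40$. Define $\gamma$ by
\[
\gamma w=\gamma_0+(0.1-\gamma_0)\frac{2p\xi}{|z-p|^2}.
\]
Both sides of \eqref{eq:Ein} then equal $g(g+w)+0.2p\xi$, and $\gamma(b-a)\le0.2$. So $\Delta(\gamma,\mu)$ contains $\mathcal D(z)$. Equation \eqref{eq:phik} becomes
\begin{equation}\label{eq:low}
\lambda\bigl(\phi(\kappa_\lambda)-b\bigr)=\frac{P_\lambda(r;b)}{t_0}+\xi\Bigl[\frac{(1-\lambda)^2}{t^2}\Bigl(K-\frac{2r}{t_0}\Bigr)-K\Bigr].
\end{equation}

Let $\lambda>0$. By \eqref{eq:bounds}, $2r/(Kt_0)\le\varepsilon/(0.9\cdot0.87)\le1.3\varepsilon$ and $1-\lambda\ge t_0(1+7\varepsilon/3)$. For $0<\varepsilon\le0.52$,
\[
(1+7\varepsilon/3)^2(1-1.3\varepsilon)\ge1+\varepsilon(3.36-0.63\varepsilon-7.08\varepsilon^2)>1+\varepsilon.
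\]
The bracket in \eqref{eq:low} is therefore positive. So $\phi(\kappa_\lambda)>b$, and $\kappa_\lambda$ is outside the disk.

Let $\lambda=-\nu<0$, and put $\mathsf P=P_\lambda(r;b)=(r+\nu)^2+\nu bt_0$. By \eqref{eq:low}, $\kappa_\lambda$ is outside the disk if and only if
\begin{equation}\label{eq:neg}
\gamma|P_\lambda(z;b)|^2>\nu\bigl[t_0\mathsf P+2\xi(\nu^2+\nu b-r)+K\xi\bigl((1+\nu)^2-t^2\bigr)\bigr].
\end{equation}
We bound the three terms on the right. First,
\[
\frac{\nu t_0}{\mathsf P}=\frac1{b-\kappa_\lambda(r)}\le\frac1{b-E(r)}=\frac{\gamma_0}w.
\]
Second, $\nu^2+\nu b<r^2<r$. Third, $(1+\nu)^2-t^2\le(1+\nu)^2-t_0^2\le2(r+\nu)$, while $\mathsf P\ge(r+\nu)^2$ and $\nu/(r+\nu)^3\le4/(27r^2)$. So the right side of \eqref{eq:neg} is at most $(\mathsf P^2/w)(\gamma_0+8p\xi/(15r^2))$.

On the left, $P_\lambda(\cdot;b)$ has positive coefficients, so $|P_\lambda(z;b)|\ge\operatorname{Re}(e^{-\mathrm i\theta}P_\lambda(z;b))\ge\mathsf P\cos\theta>0$. Finally, \eqref{eq:arc} and $p\ge0.87r$ give
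\[
\gamma w\cos^2\theta-\gamma_0\ge-\frac{\xi}{20r}+0.075\cdot0.92\cdot\frac{2p\xi}{0.1r^2}\ge\frac{1.3p\xi}{r^2}>\frac{8p\xi}{15r^2}.
\]
This proves \eqref{eq:neg}.

\subsubsection*{The remaining nonreal points}
We apply Lemma~\ref{lem:tilt}. Fix $\lambda\in(0,\sigma]$ and put $X=r^2/\lambda+\lambda-b$, $Y=Y_\lambda$, and $Z=(2-b)r$. Then $e^{-\mathrm i\theta}P_\lambda(z;b)/\lambda=X\cos\theta-Z+\mathrm iY\sin\theta$, so we need
\begin{equation}\label{eq:need}
(X\cos\theta-Z)^2+Y^2\sin^2\theta>2wt^2Y.
\end{equation}
Since $P_\lambda(r;b)\ge0$, we have $X\ge Z$. Since $\lambda\le r^2$, we have $Y\ge b+1-r^2\ge(3+\varepsilon)rt_0$.

Suppose that $u\ge0$ and $2\xi\ge\varepsilon t_0^2$. It suffices that $Y\sin^2\theta-2wt^2>0$. This function is concave in $u$, so we check the endpoints. At $2\xi=\varepsilon t_0^2$ we have $\sin^2\theta\ge0.98\varepsilon t_0^2/r$, and the function is at least $\varepsilon t_0^3[0.98(3+\varepsilon)-2(1+\varepsilon)]>0$. At $u=0$ it is at least $3rt_0-2.08r^2t_0>0$.

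Suppose that $u<0$. The left side of \eqref{eq:need} is at least
\[
(X+Z)^2\cos^2\theta+(Y^2+Z^2)\sin^2\theta,
\]
and $wt^2\le0.52r^2t_0(1+r)^2\le0.52r<Z$. So $Y^2+Z^2\ge2YZ>2wt^2Y$. Next, $Y\le X+2b\le X(Z+2b)/Z\le3X/Z$, and $Z=(1+p)r\ge0.93r(1+r)$. Hence
\[
(X+Z)^2\ge4XZ\ge\tfrac43Z^2Y\ge1.15r^2(1+r)^2Y>2wt^2Y.
\]
Thus \eqref{eq:need} holds in both cases, and Lemma~\ref{lem:cert}(ii) gives $\rwc\le r$.

\section{Proof of Theorem~\ref{thm:rule}}\label{app:rule}
\subsubsection*{Upper bound}
Let $\beta=\omega/5$ and $r=1-\beta/2$. We enlarge the class by taking $a=0$ and apply Lemma~\ref{lem:cert}(ii). We have $\sigma b\le(1-\sigma)/5$, $r-\sigma\ge0.9(1-\sigma)$, and $q\ge0.8$.

Here $E=(b-\beta)(z-1)/(z-q)$ and $|z-q|^2=\beta^2/4+2q\xi\ge qt^2$. So $\mathcal D(z)$ lies in the disk centered at $0$ of radius $1.12b\le0.224(1-\sigma)/\sigma$. On the other hand,
\[
|\kappa_\lambda|\ge\frac{r^2/|\lambda|+|\lambda|-2|u|}{t}\ge\frac{\min_\pm|z\pm\sigma|^2}{\sigma t}.
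\]
If $u\ge0$, then $t\le|z-\sigma|+1-\sigma\le\frac{19}9|z-\sigma|$, so $\sigma|\kappa_\lambda|\ge0.42(1-\sigma)$. If $u<0$ and $\sigma\le0.4$, then $\sigma|\kappa_\lambda|\ge(r-\sigma)^2/2\ge0.243(1-\sigma)$. In both cases the centered disk works.

Let $u<0$ and $\sigma>0.4$. Then $r\ge0.94$, $b<0.12/\sigma<1$, and $\sigma b<r^2-\sigma^2$. For $\lambda>0$ we have $|\kappa_\lambda|\ge(r^2/\lambda+\lambda)/2>1/(2\sigma)>4b$. Hence
\[
|\kappa_\lambda-b|^2>b^2+2b|\kappa_\lambda|\ge bY_\lambda,
\]
and Lemma~\ref{lem:tilt} covers nonreal $z$. At $z=-r$ we have $E\in[0,1.12b]$, and $\kappa_\lambda$ has the sign of $\lambda$. So the disk with diameter $[0,2b]$ works.

\subsubsection*{Lower bound}
Fix $\beta>0$ and let $r=\rsc(\beta,\sigma,\eta)$. We may assume $r<1$. Uniform curvatures give $\beta\ge1-r$.

Now give two agents curvature $1+\eta$ and the others curvature $1-2\eta/(N-2)$, with $N$ large. Let $W=\sigma\Sigma+(1-\sigma)J$, where $\Sigma$ swaps the first two agents. The vector $(1,-1,0,\dots,0)$ contributes the roots of $P_{-\sigma}(\cdot;b)$, whose product is $\sigma^2+\sigma b$. Hence $r>\sigma$ and
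\[
\sigma(1+\eta)(1-r)\le\sigma b\le r^2-\sigma^2\le2(1-\sigma)-2(1-r).
\]
It follows that $1-r\le2\omega$.

\end{document}
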